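# The Price of Implicit Coordination in Wireless Power Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how closely transmitters that exchange no messages can approach centralized control in the power-plus-backlog problem of Vengerov, Bambos, and Berenji. The links are identical, buffers and powers are unbounded, and cross gains are arbitrary. When both the algorithm and the benchmark settle on fixed power levels, we give an exact formula for the best worst-case cost ratio, valid for any convex backlog curve. For links that emit constant power, the ratio is $(1+z)^2$, where $z$ is an explicit function of the link parameters. Given exact average costs, it is attained by a variant of the separated exploration in ACFRL-2, in which transmitters probe simultaneously and in proportion to their powers. For one-parameter actors and small probes, the original forms of exploration have no such guarantee: independent probes can square the optimal cost, and simultaneous probes of equal size can have no rest point. Finally, when powers may vary from slot to slot, no message-free policy stays within a constant factor of centrally scheduled turn-taking. The lower bounds for general algorithms use networks with one-way interference.**

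***Index Terms*—Competitive analysis, lower bounds, multiagent reinforcement learning, wireless power control.**

## I. Introduction

A transmitter on a shared wireless channel can measure the interference it suffers, but not the interference it causes. For voice traffic this one-sided view is enough: the algorithm of Foschini and Miljanic (F&M) [2] meets any feasible set of signal-to-interference ratio (SIR) targets with the least power. Data traffic has no prescribed target. A link needs a certain SIR to keep its queue stable, and any margin above that level shortens its own queue at the expense of its neighbors.

Vengerov, Bambos, and Berenji [1] let each transmitter learn this tradeoff by minimizing its own cost. Their ACFRL-2 algorithm differs from the earlier ACFRL [3] by separating exploration into one trace with raised power and one with lowered power. Their analysis covers a single transmitter. With several transmitters, their simulations show large gains, which they attribute to implicit coordination replacing "power wars." They conclude that the learners find an optimal balance between simultaneous transmission and turn-taking.

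We ask how far such coordination can go in a general network. For algorithms that settle on fixed power levels, we find the exact answer. We also identify a second role for separated exploration. If all transmitters raise their powers together, each one feels some of the harm that raising power does. For constant-power links, suitably scaled probes of this kind achieve the best guarantee available to any message-free algorithm of this class.

Earlier work reaches the network optimum by using global information [4] or by exchanging prices [5]. Multiplicative SIR margins were introduced to protect active links [6] and were later tuned through dual variables [7]. A fixed multiplicative margin has no worst-case guarantee in our problem, since it makes some feasible networks infeasible. Without messages, Marden, Young, and Pao [8] reach the social optimum in finite games whose players are interdependent, and Chaporkar and Proutiere [9] obtain throughput-optimal schedules. Our lower bounds concern cost and allow interference to be one-way.

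The effect of correlated exploration on equilibrium is also known. Light and Wang [10] show that it leads to conjectural-variations equilibria, which had been studied for power control in [11]. Shared exploration is used in [12] to learn Kantian equilibria of symmetric games. The rest point of our algorithm is a Kantian equilibrium in the sense of Roemer [13], who proved Pareto efficiency. Pareto efficiency does not bound the total cost. To our knowledge, the cost guarantee and the matching lower bound proved here are new.

Section II formulates the problem, and Section III derives the optimal ratio. Section IV analyzes the exploration schemes of [1] and describes our variant, whose convergence is proved in Section V. Section VI treats time-varying policies. Section VII evaluates the bounds, and Section VIII concludes.

## II. Problem Formulation

We use the link model of [1] with unbounded buffers and no power limit. There are $R$ links in slotted time. The gain matrix $G$ is nonnegative with zero diagonal, and link $r$ experiences the interference

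$$I_r(p)=\eta+\sum_k G_{rk}p_k,\qquad \eta>0. \tag{1}$$

At SIR $x_r=p_r/I_r$, a transmission succeeds with probability $f(x_r)$, where $f(x)=1-e^{-x/\delta}$. A packet arrives at the end of each slot with probability $\lambda\in(0,1)$, independently across slots and links. The cost per slot is $\alpha p_r+b_r$, where $b_r$ is the backlog and $\alpha>0$. The service rate equals the arrival rate at the SIR

$$\gamma=-\delta\ln(1-\lambda).$$

Until Section VI, each link operates at a fixed power level, and its average cost is

$$J_r(p)=\alpha p_r+D\big(p_r/I_r(p)\big). \tag{2}$$

The *backlog curve* $D$ is infinite for $x<\gamma$. For $x>\gamma$ it is finite, positive, convex, and nonincreasing, and $D(\gamma)$ is its right limit. Thus $D$ is convex and lower semicontinuous on $[0,\infty)$. We have two cases in mind.

*Constant-power links.* If a link emits $p_r$ in every slot, its queue is a birth–death chain with mean

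$$D_0(x)=\frac{\lambda(1-\lambda)}{f(x)-\lambda}=\frac{\lambda}{1-e^{-(x-\gamma)/\delta}},\qquad x>\gamma. \tag{3}$$

Here (2) is exact.

*Backlog-aware links with averaged interference.* Suppose that $p_r$ is a mean power and that receivers see only the mean powers of other links. This is the usual idealization of many weak interferers. Let $D(x)$ be the infimum of the mean backlog over all policies, including all fuzzy rulebases, whose mean SIR is at most $x$. This curve is convex because policies can be mixed, and it is infinite below $\gamma$ because $f$ is concave. It satisfies $\lambda\le D\le D_0$.

Let $J=\sum_rJ_r$ and $J^*=\inf_pJ(p)$. Every positive power vector is the F&M fixed point for some SIR targets. For constant-power links, $J^*$ is therefore the cost of F&M with all targets tuned centrally.

Let $\rho$ be the spectral radius of $\gamma G$, and call the network *feasible* if $\rho<1$. For a feasible network, define

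$$p^0=\sum_{j\ge0}(\gamma G)^j\gamma\eta\mathbf 1,\qquad Y=Gp^0,$$

so that $p^0_r=\gamma(\eta+Y_r)$. Feasible networks have $J^*<\infty$, since a common target slightly above $\gamma$ can be met. The least cost of a link facing interference $I$ is

$$\ell(I)=\min_{x\ge\gamma}\{\alpha xI+D(x)\}. \tag{4}$$

This function is increasing and concave, and hence continuous, for $I>0$.

*Lemma 1:* If $J(p)<\infty$, then the network is feasible, $p\ge p^0$, and $J_r(p)\ge\ell(\eta+Y_r)$ for every $r$.

*Proof:* Finite cost gives $p\ge\gamma Gp+\gamma\eta\mathbf 1$. Iterating shows that $p$ dominates every partial sum of the series for $p^0$. The series therefore converges, which forces $\rho<1$. Finally, $J_r(p)\ge\ell(I_r(p))\ge\ell(\eta+Y_r)$. **Q.E.D.**

In a *message-free algorithm*, all transmitters run the same program. The program may know the link parameters and $D$, but not $R$ or $G$. Transmitters have a common clock and independent private random bits, from which they may draw identifiers. Each chooses its power from these bits and its own past observations of interference, arrivals, and acknowledgments.

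A *tuning algorithm* also outputs a level $p_r$, which may be any measurable function of the link's entire history, such as a limit. Learning time is not charged. The *price of implicit coordination* is

$$c^*=\inf_{\text{tuning algorithms}}\ \sup_{\text{feasible }G}\ \frac{E\,J(p)}{J^*}. \tag{5}$$

We say that $r$ *hears* $k$ if $G_{rk}>0$. Networks in which this relation is acyclic have $\rho=0$. In such a network, the behavior of a link depends only on its own randomness and that of the links upstream of it. Our lower bounds rest on this fact, in the tradition of indistinguishability arguments [14] and of optimization with local information [15].

## III. Limits of Message-Free Power Control

Suppose that every link uses at most $m$ units of power beyond the amount $\gamma I$ needed for stability. Its least cost is then

$$F_m(I)=\min_{\gamma I\le p\le\gamma I+m}\{\alpha p+D(p/I)\}.$$

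Define

$$\varphi_m=1+\frac m{\gamma\eta},\qquad c(m)=\sup_{y\ge0}\frac{F_m(\eta+\varphi_my)}{\ell(\eta+y)}. \tag{6}$$

The next theorem shows that no tuning algorithm, however elaborate, improves on a common additive margin in the worst case.

*Theorem 1:* For every backlog curve,

$$c^*=\inf_{m\ge0}c(m).$$

The lower bound holds already on acyclic networks.

*Proof:* For the upper bound, fix $m$. The links run F&M with target $\gamma$. Their powers converge to $p^0$, so link $r$ learns $Y_r$. It sets $\hat I_r=\eta+\varphi_mY_r$ and outputs the least minimizer $p_r$ in the definition of $F_m(\hat I_r)$. Then

$$p_r\le\gamma\hat I_r+m=\varphi_mp_r^0$$

for all $r$, so $I_r(p)\le\hat I_r$. Consequently,

$$J_r(p)\le F_m(\hat I_r)\le c(m)\,\ell(\eta+Y_r).$$

Lemma 1 gives $J(p)\le c(m)J^*$.

For the lower bound, suppose that an algorithm satisfies $E\,J\le cJ^*$ on every acyclic network, with $c<\infty$.

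*Step 1: The guarantee holds link by link.* Take a link $r$ in an acyclic network. Add $N$ new links that have the same incoming gains as $r$ and are heard by nobody. Each new link has expected cost $E\,J_r$.

A central controller can hold the original links at SIR $\gamma+\tau$, with $\tau>0$, at a finite cost $C_\tau$ that does not depend on $N$. Let $I_r^\tau$ be the resulting interference at $r$. Each new link can then operate at cost $\ell(I_r^\tau)$, so

$$N\,E\,J_r\le c\big(C_\tau+N\ell(I_r^\tau)\big).$$

Let $N\to\infty$ and then $\tau\to0$. Since $I_r^\tau\to\eta+Y_r$, we obtain

$$E\,J_r\le c\,\ell(\eta+Y_r). \tag{7}$$

*Step 2: The algorithm defines a margin.* Let $\varphi$ be the supremum of $E\,p_k/p_k^0$ over all links $k$ of all acyclic networks. Lemma 1 gives $\varphi\ge1$. By (7) and the bound $\ell(I)\le2\alpha\gamma I+D(2\gamma)$, the supremum is finite. Put $m=(\varphi-1)\gamma\eta$, so that $\varphi=\varphi_m$.

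*Step 3: A link can be made to face this margin.* Fix $y\ge0$ and $0<\varphi'<\varphi$. Choose an acyclic network with a link $k$ satisfying $E\,p_k>\varphi'p_k^0$. Take $n$ disjoint copies of it. Add a link $r$ that hears each copy of $k$ with gain $y/(np_k^0)$, so that $Y_r=y$.

The outputs of the copies are independent and identically distributed. Put $I'=\eta+\varphi'y$. By the law of large numbers, the event $A=\{I_r\ge I'\}$ has probability $q_n\to1$.

Let $\tilde p=E[p_r\mid A]$. The definition of $\varphi$ gives

$$\tilde p\le\varphi\gamma(\eta+y)/q_n.$$

On $A$ we have $D(p_r/I_r)\ge D(p_r/I')$. Jensen's inequality and (7) give

$$\alpha\tilde p+D(\tilde p/I')\le E[J_r\mid A]\le c\,\ell(\eta+y)/q_n.$$

Let $n\to\infty$ and then $\varphi'\to\varphi$, along subsequences on which $\tilde p$ converges. Write $I=\eta+\varphi y$. By lower semicontinuity, the limit $p$ satisfies

$$p\le\varphi\gamma(\eta+y)=\gamma I+m,\qquad \alpha p+D(p/I)\le c\,\ell(\eta+y).$$

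The second inequality also forces $p\ge\gamma I$. Hence $F_m(\eta+\varphi_my)\le c\,\ell(\eta+y)$. Since $y$ was arbitrary, $c\ge c(m)$. **Q.E.D.**

For constant-power links the formula has a closed form. Define

$$z=\frac1\gamma\sqrt{\frac{\delta\lambda}{\alpha\eta}},\qquad \mu=\gamma\eta z=\sqrt{\frac{\delta\lambda\eta}{\alpha}}. \tag{8}$$

Note that $\delta\lambda/\mu=\alpha\gamma z$.

*Theorem 2:* For $D=D_0$,

$$c^*=(1+z)^2,$$

and the margin $m=\mu$ attains this value. For any backlog curve with $\lambda\le D\le D_0$, we have $c^*\le(1+z)^2$.

*Proof:* For $x>\gamma$, (3) gives

$$\frac{\delta\lambda}{x-\gamma}\le D_0(x)\le\lambda+\frac{\delta\lambda}{x-\gamma}. \tag{9}$$

Let $D=D_0$. Then $c(0)=\infty$. For $m>0$, (9) gives $F_m(I)\ge(\alpha\gamma+\delta\lambda/m)I$. Also, $\ell(I)/I\to\alpha\gamma$ as $I\to\infty$. Letting $y\to\infty$ in (6) and writing $t=m/(\gamma\eta)$, we find

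$$c(m)\ge(1+t)\left(1+\frac{z^2}{t}\right)\ge(1+z)^2.$$

Now let $\lambda\le D\le D_0$ and $m=\mu$. At $I=\eta+(1+z)y$, use the power $p=\gamma I+\mu=(1+z)\gamma(\eta+y)$. By (9),

$$F_\mu(I)\le\alpha p+\lambda+\alpha\gamma zI\le(1+z)^2\alpha\gamma(\eta+y)+\lambda. \tag{10}$$

Since $\ell(\eta+y)\ge\alpha\gamma(\eta+y)+\lambda$, we have $c(\mu)\le(1+z)^2$. **Q.E.D.**

## IV. Separated Exploration With Several Transmitters

The algorithm of Theorem 1 uses the link model, whereas the learners of [1] use only their own costs. We now examine what such learners achieve. In this section and the next, $D=D_0$ and each actor has one parameter, its power. We assume that average costs are evaluated exactly, and we do not analyze the temporal-difference critic.

Let link $r$ probe with power $p_r+\sigma h_r\xi_r$. Here $h_r>0$ is an amplitude and $\xi_r=\pm1$ is a sign with mean zero. Write $C_{rk}=E\,\xi_r\xi_k$. The link correlates its own cost with its own sign. For small probes, it measures the slope

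$$\lim_{\sigma\to0}\frac{E[\xi_rJ_r]}{\sigma}=\sum_kC_{rk}h_k\frac{\partial J_r}{\partial p_k}=h_r\left(\alpha-\theta_r\frac{|D_0'(x_r)|}{I_r}\right), \tag{11}$$

where

$$\theta_r=1-x_r\sum_kC_{rk}G_{rk}\frac{h_k}{h_r},\qquad |D_0'(x)|=\frac{\lambda}{4\delta\sinh^2\frac{x-\gamma}{2\delta}}. \tag{12}$$

A *rest point* is a vector with finite cost at which all the slopes (11) vanish. There are three natural schemes.

- *Independent probes* give $\theta_r=1$. Each link measures its own partial derivative, as in ACFRL, or in ACFRL-2 with uncorrelated phases.
- *Simultaneous equal probes* have $C_{rk}=1$ and $h_r=1$, so $\theta_r=1-x_r\sum_kG_{rk}$. They model ACFRL-2 with aligned phases and a common exploration variance.
- *Simultaneous proportional probes* have $C_{rk}=1$ and $h_r=p_r$, so $\theta_r=\eta/I_r$.

The description in [1] does not specify whether the phases of different transmitters are aligned. Neither choice gives a finite ratio.

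*Theorem 3:*

(a) Let $0<\rho<1$. Suppose that the probes are independent, and put $\chi=0$, or that $h_r=p_r$ and $C_{rk}\le\chi$ for $k\ne r$, where $0\le\chi<1$. Then every rest point satisfies

$$J(p)\ge\frac{(1-\chi)\gamma\lambda}{4\delta\sinh^2\frac{\gamma(1-\rho)}{2\delta\rho}}. \tag{13}$$

If a fixed irreducible gain matrix is scaled so that $\rho\to1$, then $J^*=O(1/(1-\rho))$, while every rest point costs $\Omega(1/(1-\rho)^2)$.

(b) With simultaneous equal probes, there is no rest point if $\gamma\sum_kG_{rk}\ge1$ for some $r$. For every $R\ge3$, this happens in a network with symmetric gains and $\rho=1/\sqrt{R-1}$.

*Proof:* (a) Let $X=\mathrm{diag}(x_r)$. Since $p>XGp$ in every coordinate, $XG$ has spectral radius below one. If every $x_r$ were at least $\gamma/\rho$, that radius would be at least one. Hence some link has $x_r-\gamma<\gamma(1-\rho)/\rho$.

In both cases $\theta_r\ge1-\chi$. At a rest point,

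$$J(p)\ge\alpha\gamma I_r=\gamma\theta_r|D_0'(x_r)|,$$

and (12) gives (13).

For an irreducible matrix, take a right Perron vector $v\ge\mathbf 1$. Then $p^0\le\gamma\eta v/(1-\rho)$. The algorithm of Theorem 1 and the bound (10) give

$$J^*\le(1+z)^2\alpha\sum_rp_r^0+R\lambda=O(1/(1-\rho)).$$

(b) Whenever $J_r$ is finite, we have $x_r>\gamma$ and hence $\theta_r<0$. The slope (11) is then positive. For the example, take a star with gain $g=1/(\gamma(R-1))$ in both directions between the hub and each leaf. The hub satisfies the condition, and $\rho=\gamma g\sqrt{R-1}$. **Q.E.D.**

Part (a) quantifies the power war. It also shows that any fixed loss of correlation between proportional probes brings the war back. In part (b), the hub sees its SIR fall whenever everyone raises power by the same amount. It therefore keeps lowering its power for as long as its queue is stable.

We propose the third scheme, in the following form. Round $n$ has a probe size $\sigma_n>0$ and a step size $\beta_n>0$.

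1. All links run a high trace at powers $e^{\sigma_n}p$, and each records its own average cost $J_r^+$.
2. All links run a low trace at powers $e^{-\sigma_n}p$, and each records $J_r^-$.
3. Link $r$ multiplies $p_r$ by $e^{\beta_n}$ if $J_r^-=\infty$ or $J_r^+<J_r^-$. Otherwise, it multiplies $p_r$ by $e^{-\beta_n}$.

Apart from the clock, a link needs only its own two costs.

## V. Convergence Properties of Proportional Exploration

*Theorem 4:* Let $D=D_0$ and let the network be feasible. Simultaneous proportional probes have a unique rest point $\hat p$. For every link $r$ and every $p$ with finite total cost,

$$J_r(\hat p)\le(1+z)^2J_r(p). \tag{14}$$

Suppose that costs are evaluated exactly, $\sigma_n\to0$, $\beta_n/\sigma_n\to0$, and $\sum_n\beta_n=\infty$. Then the algorithm converges to $\hat p$ from every positive initial vector, and so attains $c^*$.

*Proof:* Define

$$T(I)=\gamma I+2\delta I\,\operatorname{arsinh}\frac{\mu}{2\delta I}. \tag{15}$$

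Substitute $\theta_r=\eta/I_r$ into (11). Wherever $J_r$ is finite, the slope has the sign of $p_r-T(I_r)$. The function $\operatorname{arsinh}(u)/u$ is decreasing and at most one for $u>0$. Hence $T$ is increasing, $T(I)/I$ is strictly decreasing, and

$$\gamma I<T(I)\le\gamma I+\mu.$$

*Existence and uniqueness.* We use the argument of Yates [16]. The iteration $p_r\leftarrow T(I_r(p))$, started from zero, is increasing. It stays below $(1+z)p^0$, because

$$T\big(\eta+(1+z)Y_r\big)\le\gamma\eta+(1+z)\gamma Y_r+\mu=(1+z)p_r^0.$$

Its limit $\hat p\le(1+z)p^0$ is a rest point.

Suppose that $p$ and $p'$ are rest points and that $t=\max_rp_r/p_r'>1$. At a maximizing link,

$$p_r\le T\big(tI_r(p')\big)<tT\big(I_r(p')\big)=tp_r',$$

a contradiction. The rest point is therefore unique.

*Cost.* At $\hat p$, put $s=(x_r-\gamma)/\delta$. Then (15) gives $2\sinh(s/2)=\mu/(\delta I_r)$. Since $e^s-1\ge2\sinh(s/2)$,

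$$D_0(x_r)=\lambda+\frac\lambda{e^s-1}\le\lambda+\alpha\gamma zI_r\le\lambda+\alpha z\hat p_r.$$

Thus $J_r(\hat p)\le(1+z)^2\alpha p_r^0+\lambda$. Lemma 1 gives $J_r(p)\ge\alpha p_r^0+\lambda$, which proves (14).

*Direction of a step.* Fix a round and omit the index $n$. The function

$$\psi_r(t)=\frac{T(I_r(tp))}{tp_r}$$

is strictly decreasing in $t$, because $T(I)/I$ decreases in $I$ and $I_r(tp)/t$ decreases strictly in $t$. Where $J_r(tp)$ is finite, its derivative in $t$ has the sign of $1-\psi_r(t)$. The SIR of link $r$ increases with $t$.

If $\psi_r(e^{-\sigma})\le1$, then $J_r(tp)$ is finite and strictly increasing for $t\ge e^{-\sigma}$, so the link lowers its power. If $\psi_r(e^\sigma)\ge1$, then either $J_r^-=\infty$ or $J_r(tp)$ is strictly decreasing on $[e^{-\sigma},e^\sigma]$. In both cases the link raises its power.

*Convergence.* Put

$$d=\max_r|\ln(p_r/\hat p_r)|,\qquad w_r=\eta/I_r(\hat p),\qquad w=\min_rw_r.$$

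In all sufficiently late rounds,

$$2\beta\le w(1-e^{-\sigma})\le\sigma. \tag{16}$$

Suppose that $d\ge2\sigma$, and put $a=d-\sigma\ge\sigma$. We will use the identity $I_r(t\hat p)=(w_r+(1-w_r)t)I_r(\hat p)$.

Consider a link with $p_r\ge e^{d-2\beta}\hat p_r$. Since $e^{-\sigma}p\le e^a\hat p$, the properties of $T$ and (16) give

$$T\big(I_r(e^{-\sigma}p)\big)\le e^a\big(1-w_r(1-e^{-a})\big)\hat p_r\le e^{a-2\beta}\hat p_r\le e^{-\sigma}p_r.$$

This link lowers its power.

Next consider a link with $p_r\le e^{-d+2\beta}\hat p_r$. By (16), $w(e^\sigma-1)\ge2\beta e^{2\beta}\ge e^{2\beta}-1$. Since $e^\sigma p\ge e^{-a}\hat p$,

$$T\big(I_r(e^\sigma p)\big)\ge e^{-a}\big(1+w_r(e^a-1)\big)\hat p_r\ge e^{-a+2\beta}\hat p_r\ge e^\sigma p_r.$$

This link raises its power.

Because $d\ge4\beta$, neither link overshoots $\hat p_r$. Every other link starts within $d-2\beta$ of $\hat p_r$ on the logarithmic scale and moves by $\beta$. So $d$ falls by at least $\beta$. Including the case $d<2\sigma$, we obtain

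$$d_{n+1}\le\max\{d_n-\beta_n,\ 2\sigma_n+\beta_n\}.$$

The assumptions on $\sigma_n$ and $\beta_n$ now imply $d_n\to0$. **Q.E.D.**

## VI. Limits of Implicit Turn-Taking

We now drop (2) and allow arbitrary message-free policies in the slotted model. They may depend on backlog and interference, take turns, and continue learning forever. The interference in a slot is given by (1) with the powers of that same slot, rather than with the one-slot lag in the dynamic program of [1]. Queues start empty, and the cost is

$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\sum_rE[\alpha p_r(n)+b_r(n)].$$

Once the central controller may also schedule turns, no finite ratio is possible. Our construction adapts the trees used in lower bounds for online coloring [17].

*Theorem 5:* Let $H$ be the least integer greater than $1/(1-\lambda)$. For every $\nu>0$ there is a directed tree with the following property. If every edge has gain $g$, then, as $g\to\infty$:

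- a centrally assigned periodic schedule has cost $O(g^{H-2})$;
- every message-free policy has cost $\Omega(g^\nu)$, with a constant independent of the policy.

In particular, for $\lambda<1/2$ the centralized cost stays bounded.

*Proof:* Let $K=\lceil(\nu+2)/\lambda\rceil$ and $\zeta=1/(6K)$. Choose $M$ with $(1-\zeta)^M\le\zeta$. Let $\mathcal T_1$ be a single link. The root of $\mathcal T_k$ hears the roots of $M$ disjoint copies of each of $\mathcal T_1,\dots,\mathcal T_{k-1}$. Our network is $\mathcal T_K$.

*The central schedule.* Choose $x$ with $(H-1)f(x)/H>\lambda$. Put $P_0=0$ and $P_j=x(\eta+gMKP_{j-1})$. In slot $n$, a link at depth $i$ uses power $P_j$, where $j=(n-i)\bmod H$.

If $j\ge1$, the links it hears use $P_{j-1}$, so its SIR is at least $x$. Each link thus has $H-1$ such slots in every period. Its queue is dominated by a periodic queue with service rate above $\lambda$, whose mean is finite and independent of $g$. The largest power is $P_{H-1}=O(g^{H-2})$.

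*The lower bound.* Fix a message-free policy and a slot $n$. The power $W_k$ of the root of a copy of $\mathcal T_k$ has the same law in every copy. The powers of the links heard by that root are independent. Define

$$Q_k=\sup\{t\ge0:\Pr(W_k\ge t)\ge\zeta\},\qquad \bar Q_k=\max_{j<k}Q_j,$$

with $\bar Q_1=0$. Then $\Pr(W_k\ge Q_k)\ge\zeta$ and $\Pr(W_k>Q_k)\le\zeta$.

For $k>1$, the root hears a power of at least $\bar Q_k$, except with probability at most $(1-\zeta)^M\le\zeta$. Hence, for every $k$, its SIR is at most $Q_k/(\eta+g\bar Q_k)$ outside an event of probability at most $2\zeta$.

Call $k$ *active* if $Q_k\ge\zeta\delta(\eta+g\bar Q_k)$, and let $A_n$ be the number of active indices. Since $f(x)\le x/\delta$, the root of an inactive type succeeds with probability at most $3\zeta$. Select one root of each type. Their expected number of departures in slot $n$ is at most

$$A_n+3K\zeta=A_n+\tfrac12. \tag{17}$$

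Put $u=\zeta\delta g$, and take $g$ large enough that $u>1$. The first active index has $Q_k\ge\eta u/g$. Each later active index has a value at least $u$ times that of the previous one. Since $E\,W_k\ge\zeta Q_k$,

$$\sum_kE\,W_k\ge\frac{\zeta\eta}{g}\big(u^{A_n}-1\big). \tag{18}$$

This also holds when $A_n=0$.

If the policy has finite cost, the expected total backlog is bounded along some sequence of horizons. Along this sequence, the selected roots have total throughput $K\lambda-o(1)$. By (17), the time average of $A_n$ is at least $K\lambda-\frac12-o(1)$. Averaging (18) and applying Jensen's inequality shows that the cost is at least

$$\frac{\alpha\zeta\eta}{g}\big(u^{K\lambda-1/2}-1\big)=\Omega\big(g^{K\lambda-3/2}\big).$$

Since $K\lambda-3/2>\nu$, the result follows. **Q.E.D.**

## VII. Results and Discussion

The constant-power cost model can be checked against the first experiment of [1], where $\alpha=\delta=1$ and the mean interference is 50. For arrival rates $0.1,\dots,0.6$, (3) and (4) give

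$$\ell(50)=(9.8,\ 17.6,\ 25.7,\ 34.7,\ 44.9,\ 57.1).$$

The reported F&M costs are $(9.7,\ 17.6,\ 25.8,\ 34.9,\ 45.1,\ 56.9)$, which agree to within one percent.

Table I evaluates Theorem 2 at $\eta=25$, the mean noise in the nine-transmitter experiment of [1].

**TABLE I. Price of Implicit Coordination for Constant-Power Links ($\alpha=\delta=1$, $\eta=25$)**

| Arrival rate $\lambda$ | 0.1 | 0.3 | 0.5 | 0.7 |
|---|---|---|---|---|
| Margin $\mu$ | 1.58 | 2.74 | 3.54 | 4.18 |
| Optimal ratio $c^*$ | 2.56 | 1.71 | 1.45 | 1.30 |

At $\lambda=0.5$, for example, proportional exploration is within a factor of 1.45 of centrally tuned F&M on every feasible network, regardless of its size or load. No message-free tuning algorithm can guarantee 1.44.

Our results are consistent with the simulations in [1]. The nine-transmitter network there has equal gains, and at equal powers equal probes are also proportional. With inverse-square gains at distance five, that network has $\rho<0.39$ at all the tested arrival rates. It is therefore far from capacity and does not satisfy the row-sum condition of Theorem 3(b).

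## VIII. Conclusion

We have determined the exact worst-case price of message-free power control at fixed power levels, for identical links with any convex backlog curve. For constant-power links with exact cost evaluation, separated exploration attains this price when the probes are simultaneous and proportional to power. Independent probes and equal probes have no finite guarantee.

For time-varying policies, the near-centralized performance observed in [1] cannot extend to all networks, whatever rulebase or learning algorithm is used. The networks that limit general algorithms have one-way interference and unbounded buffers. Our results do not determine the corresponding limits for symmetric gains or finite buffers, or the number of samples needed when costs must be estimated.
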